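\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\PR}{\mathcal R}
\newcommand{\PRH}{\mathcal R^{\mathrm{DH}}}
\newcommand{\bD}{\bm\Delta}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the instance optimality of Hedge among non-adaptive algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

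\maketitle

\begin{abstract}
In this paper, we ask whether another regularizer can improve on anytime Hedge on even one stochastic instance of the expert problem.
Consider Follow-the-Regularized-Leader with any symmetric regularizer and any deterministic learning rates, and suppose that its worst-case regret is $O(\sqrt{T\log M})$.
We prove that on every i.i.d.\ instance with gap $\Delta$, and for every $T\geq(\log M)/\Delta^2$, its pseudo-regret is at least a constant times that of Hedge, minus $O(\log M)$.
The same holds for Follow-the-Perturbed-Leader.
We then let the shape of the regularizer change with time, and show that Hedge can now be beaten.
On instances with gaps at most $1/8$, the largest possible gain is a factor of $\sqrt{\log M}$, up to powers of $\log\log M$.
\end{abstract}

\section{Introduction}

In prediction with expert advice \citep{fs97,cbl06}, a learner repeatedly distributes its weight among $M$ experts, and tries to lose little more than the best of them.
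\emph{Decreasing Hedge}, that is, exponential weights with a learning rate of order $\sqrt{(\log M)/t}$, attains the minimax regret rate $\sqrt{T\log M}$.
\citet{mg19} discovered that it also has pseudo-regret $O((\log M)/\Delta)$ on i.i.d.\ losses whose best expert leads by a gap $\Delta$, and that this is minimax optimal.
They found two limitations as well.
Decreasing Hedge eventually pays $\Omega(1/(\Delta\log^2M))$ on every instance, and it does not benefit from Bernstein conditions, unlike algorithms that tune themselves to the data \citep{gsv14,kgv16}.

Hedge is one member of a large family, obtained by choosing a regularizer (or a perturbation) and a sequence of learning rates before the game starts.
A minimax bound does not rank the members of this family on a given instance.
One might expect each regularizer to have its own favorable instances, according to the number of near-optimal experts or the correlations between them.

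\paragraph{Our contribution.}
We show that there are no such instances.
We associate with each i.i.d.\ instance an explicit quantity $\Gamma$, which bounds the pseudo-regret of Decreasing Hedge from above.
Our main result is that $\Gamma$ bounds from below the pseudo-regret of \emph{every} worst-case optimal symmetric member of the family, up to a constant factor and an unavoidable additive $O(\log M)$.
This holds even if the regularizer and the learning rates are designed for the instance.
Applied to Hedge itself, it removes the factor $\log^3M$ between the two instance-wise bounds of \citet{mg19}.

We then consider arbitrary sequences of symmetric regularizers fixed in advance.
We construct one that improves on Hedge by a factor $(\log M)^{1/2-o(1)}$ on some instance.
We also prove that none gains more than $(\log M)^{1/2+o(1)}$ on any instance with gaps at most $1/8$, and that none exploits Bernstein conditions.

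\paragraph{Related work.}
The closest result is Theorem~4 of \citet{mg19}, which concerns Hedge alone.
\citet{bnr23} prove that Hedge with deterministic learning rates is suboptimal in regimes between the stochastic and the adversarial one, and \citet{nbcor21} remedy this with a different regularizer.
By our main theorem, changing the regularizer brings no such long-run gain on i.i.d.\ losses with a unique best expert.

We use the description of regularized and perturbed leaders through potentials given by \citet{alst14}.
\citet{gm16} turn the curvature of a time-independent potential into lower bounds on individual sequences, and \citet{gmm21} bound how negative the regret can be with time-varying regularizers.
Neither work compares different regularizers on one distribution.
\citet{emmz20} and \citet{sg25} show that log-sum-exp is a near-optimal smooth approximation of the maximum in the worst case.
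The second step of our Lemma~\ref{lem:spread} is a local version of the chain of symmetric points used by \citet{sg25}.
Here smoothness is not assumed, and has to be extracted from the regret bound.

\paragraph{Outline.}
Section~\ref{sec:setting} defines the algorithms under study.
Section~\ref{sec:main} contains the instance optimality result, and Section~\ref{sec:varying} deals with time-varying regularizers.
Section~\ref{sec:conclusion} lists open questions, and all proofs are in Section~\ref{sec:proofs}.

\section{The expert problem and non-adaptive algorithms}
\label{sec:setting}

Let $M\geq3$, $\Lambda=\log M$ and $\Lambda_2=\log(e\Lambda)$.
In round $t$, the learner picks a probability vector $v_t\in\R^M$, observes $\ell_t\in[0,1]^M$ and pays $\ip{v_t}{\ell_t}$.
With $L_t=\ell_1+\dots+\ell_t$, its regret is $R_T=\sum_{t\leq T}\ip{v_t}{\ell_t}-\min_iL_{i,T}$.
Given $C\geq1$, we call an algorithm \emph{$C$-robust} if $R_T\leq C\sqrt{T\Lambda}$ for all $T$ and all loss sequences.

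\begin{definition}
A \emph{potential} is a convex, permutation-invariant function $\Phi:\R^M\to\R$ whose subgradients are probability vectors.
An algorithm is \emph{non-adaptive} if there are potentials $\Phi_0,\Phi_1,\dots$, fixed before the game, such that
\[
v_{t+1}\in\partial\Phi_t(-L_t)\qquad(t\geq0).
\]
The subgradient may be any measurable function of the past.
The algorithm has \emph{fixed shape} if $\Phi_t(x)=\Phi(\eta_tx)/\eta_t$ for one potential $\Phi$ and some numbers $\eta_t>0$.
\end{definition}

No smoothness of the potentials and no monotonicity of the learning rates is required.
Follow-the-Regularized-Leader with symmetric regularizers $\psi_t$ is non-adaptive, with $\Phi_t(x)=\max_v\{\ip vx-\psi_t(v)\}$, and it has fixed shape if $\psi_t=\psi/\eta_t$.
The expected play of Follow-the-Perturbed-Leader with an exchangeable perturbation $Y/\eta_t$ has fixed shape, with $\Phi(x)=\E[\max_i(x_i+Y_i)-\max_iY_i]$.
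Decreasing Hedge corresponds to
\[
\Phi(x)=\log\sum_ie^{x_i},\qquad\eta_t=2\sqrt{\Lambda/(t+1)}.
\]
Hedge with nonincreasing rates satisfies $R_T\leq\Lambda/\eta_{T-1}+\frac18\sum_{t<T}\eta_t$ \citep[see][Proposition~1]{mg19}, so Decreasing Hedge is $1$-robust.

An \emph{instance} is a distribution on $[0,1]^M$ with a unique best expert, from which the $\ell_t$ are drawn independently.
We label the experts so that the gaps $\Delta_i=\E[\ell_{i,t}-\ell_{1,t}]$ satisfy
\[
0=\Delta_1<\Delta=\Delta_2\leq\dots\leq\Delta_M,
\]
and we write $\bD=(\Delta_i)_i$.
The pseudo-regret is $\PR_T=\sum_{t=0}^{T-1}r_t$, where $r_t=\E\ip{v_{t+1}}\bD$, and $\PR_\infty$ is its limit.
The pseudo-regret of Decreasing Hedge is denoted by $\PRH_T$.

\section{Instance optimality of Decreasing Hedge}
\label{sec:main}

\subsection{An upper bound for Decreasing Hedge}

Let $N(\delta)$ be the number of experts with $\Delta_i\leq\delta$, and let $G$ be a centered Gaussian vector with the covariance of $(\ell_{1,t}-\ell_{i,t})_i$.
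Define
\[
\Gamma=V+\frac D\Lambda,\qquad
V=\int_0^\infty\E\max_i\,(G_i-s\Delta_i)\di s,\qquad
D=\int_0^\infty\frac{\log^2N(\delta)}{\delta^2}\di\delta .
\]
The term $V$ measures the noise, and vanishes for constant losses.
The term $D$ depends only on the gaps:
\begin{equation}\label{eq:D}
D=\sum_{k=2}^M\frac{\log^2k-\log^2(k-1)}{\Delta_k}\geq\max\Big(\Lambda^2,\frac{\log^22}{\Delta}\Big).
\end{equation}

\begin{theorem}\label{thm:upper}
There is a universal constant $K_0$ such that $\PRH_\infty\leq K_0\Gamma$ on every instance.
\end{theorem}

\subsection{A matching lower bound for every regularizer}

\begin{theorem}\label{thm:main}
For every $C\geq1$ there is a constant $K_C$ with the following property.
Every $C$-robust algorithm of fixed shape satisfies, on every instance and for every $T\geq\Lambda/\Delta^2$,
\[
\PR_T+\Lambda\ \geq\ \frac{\Gamma}{K_C}\ \geq\ \frac{\PRH_\infty}{K_0K_C}.
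\]
\end{theorem}

In particular, $\PRH_T+\Lambda$ is of order $\Gamma$ once $T\geq\Lambda/\Delta^2$.
In terms of $\Delta$ alone, the lower bound is of order $1/(\Delta\log M)$.
This order is attained by Hedge on the constant losses $(0,\Delta,1,\dots,1)$ with $\Delta\leq\Lambda^{-2}$.

\paragraph{Idea of the proof.}
An adversary can bring the cumulative losses to a chosen point, make them oscillate there, and collect the curvature of $\Phi_t$ as regret.
Robustness therefore bounds the average curvature around time $t$ by $O(\sqrt{\Lambda/t})$.
With so little curvature, a symmetric potential cannot concentrate on $j$ experts out of $k\geq2j$ unless they lead by about $\log(k/j)\sqrt{t/\Lambda}$.
Summing over scales gives $D/\Lambda$.
The term $V$ arises because a potential, suitably normalized, dominates the maximum.
The two effects interact, since noise may help the learner to discard bad experts.
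We separate them by a convexity inequality whose step length is left free until the end.

\begin{remark}
If the potentials are not permutation-invariant, our lower bounds hold for the pseudo-regret averaged over all relabelings of the experts.
Indeed, the average of the $M!$ relabeled copies of the algorithm is $C$-robust and follows the symmetrized potentials.
\end{remark}

\subsection{The additive term and a condition on the horizon are needed}

Modify Decreasing Hedge by taking $\eta_t=2\Lambda$ for $t<\Lambda$.
This changes the regret by at most $\min(T,\Lambda+1)$, so the new algorithm is $3$-robust.
On the constant losses $(0,1,\dots,1)$ it pays at most $1+\sum_{t\geq1}Me^{-\eta_tt}=O(1)$, while $\Gamma=\Lambda$.
Hence the additive term in Theorem~\ref{thm:main} cannot be removed.
The comparison with Hedge also fails at short horizons.

\begin{proposition}\label{prop:short}
Consider Hedge with the rates $6\sqrt{\Lambda/(t+1)}$, which is $2$-robust.
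For every large enough $M$, there are an instance and a horizon $T$ such that its pseudo-regret satisfies $\PR_T+\Lambda=O(\PRH_T/M)$.
\end{proposition}

\section{Gains and limitations of time-varying regularizers}
\label{sec:varying}

We now drop the fixed shape assumption.
Recall that the $(1,1)$-Bernstein condition reads $\E[(\ell_{i,t}-\ell_{1,t})^2]\leq\Delta_i$ for all $i$.
Constant losses satisfy it, and under it some data-dependent algorithms have pseudo-regret $O(\Lambda)$, up to doubly logarithmic terms in $T$ \citep{gsv14,kgv16}.
Our first observation extends Theorem~3 of \citet{mg19} from Hedge to all non-adaptive algorithms.
Below, $K_C$ again denotes a constant that depends only on $C$.

\begin{proposition}\label{prop:bernstein}
For every $C$-robust non-adaptive algorithm and every $T\geq K_C\Lambda$, there is an instance with constant losses on which $\PR_T\geq\sqrt{T\Lambda}/K_C$.
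\end{proposition}

Nevertheless, a single change of shape is enough to beat Hedge on some instances.

\begin{theorem}\label{thm:example}
For every large enough $M$, there are a $6$-robust non-adaptive algorithm and an instance with $\Delta_M\leq1/8$ such that
\[
\PR_\infty+\Lambda=O\bigg(\frac{\Lambda_2^{3/2}}{\sqrt\Lambda}\,\PRH_\infty\bigg).
\]
\end{theorem}

The instance has one noisy suboptimal expert and a group of noiseless, almost optimal ones.
The algorithm starts with Gaussian perturbations, under which the group absorbs the weight that Hedge would give to the noisy expert.
Once that expert has fallen behind, the algorithm switches to Hedge, which separates the members of the group much faster.
The next theorem shows that this construction is essentially the best possible.

\begin{theorem}\label{thm:general}
Every $C$-robust non-adaptive algorithm satisfies, on every instance with $\Delta_M\leq1/8$,
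\[
\PR_\infty+\Lambda\geq\frac{\PRH_\infty}{K_C\sqrt\Lambda\,\Lambda_2^{3/2}} .
\]
If moreover the losses are constant, then $\PR_\infty+\Lambda\geq\PRH_\infty/K_C$.
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

Among worst-case optimal algorithms built from one symmetric regularizer and deterministic learning rates, Decreasing Hedge is eventually optimal on all stochastic instances at once.
Arbitrary schedules of regularizers gain a factor of about $\sqrt{\log M}$ at best.
We have not determined the power of $\log\log M$ in this factor, nor whether the condition $\Delta_M\leq1/8$ can be removed from Theorem~\ref{thm:general}.

\section{Proofs}
\label{sec:proofs}

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $C$.
In particular, they do not depend on the parameters $K$ and $T_0$ below until these are fixed.
We write $\max x=\max_ix_i$ and $\|x\|=\max_i|x_i|$.
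The subgradient inequality shows that every potential satisfies
\begin{equation}\label{eq:lip}
\Phi(x+y)\leq\Phi(x)+\max y .
\end{equation}
Thus $\Phi$ is nondecreasing and $\Phi(x+c\bm1)=\Phi(x)+c$.
Let $X_t=L_{1,t}\bm1-L_t$, so that $v_{t+1}\in\partial\Phi_t(X_t)$, and let $Z_t=X_t+t\bD$.
By Hoeffding's lemma, each coordinate of $Z_t$ is centered and sub-Gaussian with variance proxy $t$.
The first coordinates of $X_t$, $Z_t$ and $G$ are zero.
The functions
\[
\gamma(s)=\E\max(G-s\bD),\qquad g_t(s)=\E\max(Z_t-s\bD),\qquad z(s)=\log\sum_ie^{-s\Delta_i}
\]
are nonnegative and nonincreasing on $\R^+$, with $\gamma\leq\sqrt{2\Lambda}$ and $z\leq\Lambda$.

\subsection{Proof of Theorem~\ref{thm:upper}}

The first lemma is a multiplicative form of Lindeberg's replacement argument for the soft maximum \citep[see][]{cha05,cck13}.

\begin{lemma}\label{lem:gauss}
Let $F(x)=8\log\sum_ie^{x_i/8}$. For all $x$ and $t\geq1$,
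\[
\E F(x+\tfrac12\sqrt t\,G)\leq\E F(x\pm Z_t)\leq\E F(x+2\sqrt t\,G).
\]
The same holds for any subset of the coordinates.
\end{lemma}

\begin{proof}
Replacing the summands of $Z_t$ one at a time, it suffices to treat $t=1$.
Let $p=\nabla F(x)$ and $h(u)=e^u-1-u$.
For a centered vector $Y$, put $\bar Y_i=(Y_i-\ip pY)/8$ and $Q=\sum_ip_ih(\bar Y_i)\geq0$.
Then $\E F(x+Y)-F(x)=8\,\E\log(1+Q)$, and $Q-Q^2/2\leq\log(1+Q)\leq Q$.

For $Y=\pm Z_1$, the variable $8\bar Y_i$ is the centered version of $\pm(\ip p{\ell_1}-\ell_{i,1})\in[-1,1]$.
So $|\bar Y_i|\leq1/4$ and $\sigma_i^2:=\E\bar Y_i^2\leq1/64$.
Let $m=\frac12\sum_ip_i\sigma_i^2$.
Since $e^{-|u|}u^2/2\leq h(u)\leq e^{|u|}u^2/2$ and $Q\leq1/20$, we get $m/2\leq\E\log(1+Q)\leq2m$.

If $U$ is centered Gaussian with variance $\tau\leq1/16$, then $\E h(U)=e^{\tau/2}-1\in[\tau/2,\tau]$ and
\[
\E h(U)^2\leq\tfrac14\big(\E U^8\,\E e^{4|U|}\big)^{1/2}\leq5\tau^2\leq\tau/2 .
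\]
For $Y=G/2$ we have $\tau=\sigma_i^2/4$, whence $\E\log(1+Q)\leq m/2$.
For $Y=2G$ we have $\tau=4\sigma_i^2$, and $Q^2\leq\sum_ip_ih(\bar Y_i)^2$ gives $\E\log(1+Q)\geq4m-2m$.
\end{proof}

Since $\max\leq F$ and $F$ satisfies~\eqref{eq:lip}, Lemma~\ref{lem:gauss} at $x=-2\lambda\bD$ and at $x=-\lambda\bD$ gives
\begin{equation}\label{eq:g}
\frac{\sqrt t}2\,\gamma\Big(\frac{4\lambda}{\sqrt t}\Big)-8z\Big(\frac\lambda8\Big)
\leq g_t(\lambda)\leq
2\sqrt t\,\gamma\Big(\frac{\lambda}{4\sqrt t}\Big)+8z\Big(\frac\lambda{16}\Big).
\end{equation}
Adding the experts one at a time shows that $z(s)\leq\sum_{k\geq2}\min(\frac1{k-1},e^{-s\Delta_k})$.
By~\eqref{eq:D},
\[
\int_0^\infty z\leq\sum_{k\geq2}\frac{1+\log(k-1)}{(k-1)\Delta_k}\lesssim D .
\]
Comparing sums with integrals, we obtain for every $a>0$
\begin{equation}\label{eq:z}
\sum_{t\geq a}\frac{z(t/64)}t\leq\sum_{t\geq1}\frac{z(\sqrt{at}/64)}{\sqrt{at}}\lesssim\frac Da .
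\end{equation}
In the same way, \eqref{eq:g} and~\eqref{eq:z} give, for all $K\geq1/4$ and $T_0\geq1$,
\begin{equation}\label{eq:U}
\sum_{t\geq T_0}\frac{g_t(Kt)}t\leq\frac{16V}K+O\Big(\frac D{T_0}\Big).
\end{equation}

Now consider Decreasing Hedge, for which $\Phi_t(X_t)\geq0$.
By convexity and~\eqref{eq:lip},
\[
\frac t2\,r_t\leq\E\big[\Phi_t(X_t+t\bD/2)-\Phi_t(X_t)\big]\leq g_t(t/4)+\frac{z(\eta_tt/4)}{\eta_t}.
\]
Divide by $t$, use $\eta_tt\geq\sqrt{\Lambda t}$, and sum over $t\geq\Lambda$ with~\eqref{eq:z} and~\eqref{eq:U}.
The total is $O(\Gamma)$.
The earlier rounds cost at most $\Lambda+1\leq2D/\Lambda$. \qed

\subsection{Robust algorithms spread their weights}

Fix a $C$-robust non-adaptive algorithm, and set
\[
W=C\sqrt\Lambda,\qquad\eps=1/300,\qquad T_*=\lceil(1800W)^2\rceil .
\]
For an integer $T\geq T_*$, let $I_T=\{T,\dots,2T-1\}$ and $\theta=24W/\sqrt T$.
Note that $\theta\leq1/8$ and $(\log_2M)/\theta\leq T/4$.

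\begin{lemma}\label{lem:spread}
Let $T\geq T_*$ and $J\subset I_T$ with $|J|\geq T/4$.
Let $0=x_1\geq\dots\geq x_M\geq-T/2$, and let $j,n\geq1$ be integers such that $k=2^nj\leq M$ and $x_k\geq-\eps n/\theta$.
Then, for any subgradients $q_t\in\partial\Phi_t(x)$,
\[
\frac1{|J|}\sum_{t\in J}\sum_{i>j}q_{i,t}\geq\eps .
\]
\end{lemma}

\begin{proof}
Let $\Psi=|J|^{-1}\sum_{t\in J}\Phi_t$, which is a potential.

\emph{Step 1: curvature.}
We claim that if $u\in\{0,1\}^M$ and $\max y-\min y\leq T-1$, then
\begin{equation}\label{eq:curv}
\Psi(y+u)+\Psi(y-u)-2\Psi(y)\leq\theta .
\end{equation}
Let $d_t\geq0$ be the corresponding second difference of $\Phi_t$, and let $t_0\in\{T-1,T\}$.
In the first $t_0$ rounds, play the losses $(\max y-y_i)/t_0$.
One expert loses nothing, so the regret is nonnegative, and $-L_{t_0}=y$ up to a multiple of $\bm1$.
Then, for each $t\in\{t_0+1,t_0+3,\dots\}$ with $t<2T$, play in rounds $(t,t+1)$ either $(u,\bm1-u)$ or $(\bm1-u,u)$, according to a fresh fair coin.

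Every expert loses $1$ during such a pair.
The learner loses $1/2$ on average in round $t$.
By convexity, its loss in round $t+1$ is at least $1-\Phi_t(y)+\Phi_t(y-u)$ in the first case, and at least $\Phi_t(y+u)-\Phi_t(y)$ in the second.
So the pair adds at least $d_t/2$ to the expected regret.
Using both values of $t_0$, robustness gives $\sum_{t\in I_T}d_t\leq4W\sqrt{2T}\leq6W\sqrt T$, and~\eqref{eq:curv} follows.

\emph{Step 2: a chain of symmetric points.}
Suppose that the conclusion fails, so that some $q\in\partial\Psi(x)$ has mass more than $1-\eps$ on $\{1,\dots,j\}$.
Let $a=n/\theta\leq T/4$, and let $x^i$ be $x$ with its first $i$ coordinates replaced by $a$.
For $j\leq i\leq k$, the nonzero coordinates of $x^i-x$ lie in $[a,(1+\eps)a]$, so
\begin{equation}\label{eq:chain}
(1-\eps)a\leq\Psi(x^i)-\Psi(x)\leq(1+\eps)a .
\end{equation}
Fix $i\in\{j,2j,4j,\dots,k/2\}$, and let $u$ be the indicator vector of $\{i+1,\dots,2i\}$.
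By symmetry, some $p\in\partial\Psi(x^{2i})$ is constant on the first $2i$ coordinates.
Since $\ip p{x^{2i}-x}\geq\Psi(x^{2i})-\Psi(x)$, its mass on them is at least $\frac{1-\eps}{1+\eps}\geq\frac12$.
Hence $f(s)=\Psi(x^{2i}-su)$ satisfies $f(-1)-f(0)\geq\ip pu\geq1/4$.

Let $r=\lfloor1/(8\theta)\rfloor$, so that $1/(16\theta)\leq r\leq a$.
By~\eqref{eq:curv}, $f(s-1)-f(s)\geq1/4-s\theta\geq1/8$ for $s=1,\dots,r$.
As $x^i\leq x^{2i}-ru$ coordinatewise,
\[
\Psi(x^{2i})-\Psi(x^i)\geq f(0)-f(r)\geq\frac1{128\,\theta}.
\]
Summing over the $n$ values of $i$ gives $\Psi(x^k)-\Psi(x^j)\geq a/128>2\eps a$, which contradicts~\eqref{eq:chain}.
\end{proof}

Define, with $\max\emptyset=0$,
\[
\rho(s)=\max\{\Delta_{j+1}:\ j,n\geq1,\ 2^nj\leq M,\ s\Delta_{2^nj}\leq n\}.
\]
This function is nonincreasing, at most $1$, and zero for $s>2\Lambda/\Delta$.
If $\lambda\Delta_M\leq T/2$ and $q_t\in\partial\Phi_t(-\lambda\bD)$, Lemma~\ref{lem:spread} gives
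\begin{equation}\label{eq:rho}
\frac1{|J|}\sum_{t\in J}\ip{q_t}\bD\geq\eps\,\rho\big(7200\,W\lambda/\sqrt T\big).
\end{equation}

\begin{lemma}\label{lem:sum}
We have $\int_0^\infty s\rho(s)\di s\gtrsim D$.
\end{lemma}

\begin{proof}
Let $\delta$ range over the integer powers of $8$, and put $e(\delta)=\log^2N(\delta)/\delta$.
Then $D\leq7\sum_\delta e(\delta)<\infty$.
Call $\delta$ regular if $N(\delta)\geq\max(2,N(\delta/8)^2)$.
Any other $\delta$ has $e(\delta)\leq e(\delta/8)/2$, so the regular values carry at least half of the sum.

For regular $\delta$, take $j=N(\delta/8)$ and $n=\lfloor\log_2(N(\delta)/j)\rfloor$.
Then $n\geq\max(1,\frac14\log N(\delta))$, so $\rho(s)\geq\delta/8$ for $s\leq\log N(\delta)/(4\delta)$.
A sum of distinct powers of $8$ is at most twice its largest term.
Therefore
\[
\rho(s)\geq\sum_{\delta\text{ regular}}\frac\delta{16}\,\bm1\Big(s\leq\frac{\log N(\delta)}{4\delta}\Big),
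\]
and it remains to multiply by $s$ and integrate.
\end{proof}

We pass from constant to random losses through the following inequality.
By convexity, $2Kt\ip{v_{t+1}}\bD\geq\Phi_t(X_t)-\Phi_t(X_t-2Kt\bD)$.
Using~\eqref{eq:lip} and $X_t\leq Z_t$, we get for every $K>0$
\begin{equation}\label{eq:key}
2Kr_t+\frac{g_t(Kt)}t\geq\frac{\E\Phi_t(X_t)-\Phi_t(-Kt\bD)}t .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

In this proof the horizon is called $H\geq\Lambda/\Delta^2$, and $T$ indexes the blocks $I_T$.

\emph{Step 1: the learning rate is often of order $1/\sqrt t$.}
By convexity, there is $s_0\in[0,\infty]$ such that every $q\in\partial\Phi(0,-s,\dots,-s)$ satisfies $1-q_1\geq\eps$ if $0\leq s<s_0$, and $1-q_1<\eps$ if $s>s_0$.
For $T\geq T_*$, let
\[
y=\eps\lfloor\log_2M\rfloor/\theta,\qquad y'=12W\sqrt T/\eps .
\]
By Lemma~\ref{lem:spread} with $j=1$ and $x=(0,-y,\dots,-y)$, fewer than $T/4$ elements of $I_T$ have $s_0/\eta_t<y$.
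Next, consider the constant losses $(0,\delta,\dots,\delta)$ with $\delta=y'/(2T)\leq1$.
Each $t\in I_T$ with $s_0/\eta_t>y'$ contributes at least $\eps\delta=6W/\sqrt T$ to $R_{2T}\leq W\sqrt{2T}$.
So there are fewer than $T/4$ of these as well.

It follows that $0<s_0<\infty$.
Replacing $\Phi$ by $\Phi(\alpha\,\cdot)/\alpha$ and $\eta_t$ by $\eta_t/\alpha$, we may assume that $s_0=\sqrt\Lambda$.
Both $y$ and $y'$ are of order $\sqrt{T\Lambda}$.
Hence there is $A\geq1$, depending only on $C$, such that at least half of the elements of each $I_T$ with $T\geq T_*$ are \emph{good}, meaning that
\[
1/A\leq\eta_t\sqrt t\leq A .
\]
Let $T_0\geq T_*$ be an integer, and let $\mathcal G$ be the set of good $t\in[T_0,H)$.
For a nonincreasing $f\geq0$, the good elements of $I_T$ contribute at least $\frac T2f(2T)\geq\frac14\int_{2T}^{4T}f$ to $\sum_tf(t)$.
Taking $T=T_0,2T_0,4T_0,\dots$ with $2T\leq H$, we obtain
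\begin{equation}\label{eq:good}
\sum_{t\in\mathcal G}f(t)\geq\frac14\int_0^Hf-\frac14\int_0^{2T_0}f .
\end{equation}

\emph{Step 2: the noiseless cost.}
The function $b(s)=\Phi(-s\bD)$ is convex, so $\beta=-b'_+$ is nonincreasing, with values in $[0,1]$.
Let
\[
B=\int_0^{\sqrt H}s\beta(s)\di s .
\]
Given $s>0$, apply~\eqref{eq:rho} to the good elements of $I_T$, with $\lambda=2As\sqrt T$ and $T$ so large that $\lambda\leq T/2$.
For these $t$ we have $\eta_t\lambda>s$, hence $\ip{q_t}\bD\leq\beta(s)$.
Thus $\beta(s)\geq\eps\rho(14400AWs)$.
The right-hand side vanishes for $s\geq\sqrt H$, so Lemma~\ref{lem:sum} gives
\begin{equation}\label{eq:DB}
D/\Lambda\lesssim B .
\end{equation}

\emph{Step 3: an upper bound on $B$.}
Let $K\geq2$ and $t\in\mathcal G$.
By Jensen's inequality, the right-hand side of~\eqref{eq:key} is at least
\[
\frac{b(\eta_tt)-b(2\eta_tt)}{\eta_tt}\geq\beta(2A\sqrt t).
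\]
Sum over $\mathcal G$, and use~\eqref{eq:good}, \eqref{eq:U} and $\int_0^H\beta(2A\sqrt t)\di t\geq B/(2A^2)$.
This yields
\begin{equation}\label{eq:B}
B\lesssim K\PR_H+\frac VK+\frac D{T_0}+T_0\qquad\text{for every }K\geq2 .
\end{equation}

\emph{Step 4: an upper bound on $V$.}
Let $\mu=512A\sqrt H$, $t\in\mathcal G$ and $x=\eta_tX_t$.
Choose $k$ with $x_k=\max x$.
Let $x'$ be $-\mu\bD$ with coordinates $1$ and $k$ exchanged, so that $\Phi(x')=b(\mu)$ and $x'_k-x_k=-\max x$.
Since $\eta_tt\leq\mu/2$, every $i\neq k$ has $x'_i-x_i\leq\eta_t\|Z_t\|-\mu\Delta/2$.
Also $\max x\leq\eta_t\|Z_t\|$.
By~\eqref{eq:lip},
\[
\Phi(x)\geq b(\mu)+\max x-\big(2\eta_t\|Z_t\|-\mu\Delta/2\big)_+ .
\]
Insert this in~\eqref{eq:key} with $K=512$.
With $u=128\Delta\sqrt H\geq128\sqrt\Lambda$, we get
\begin{equation}\label{eq:four}
\frac{g_t(t)}t\leq1024\,r_t+\frac{g_t(512t)}t+\frac{A\big(b(512\sqrt t/A)-b(\mu)\big)}{\sqrt t}+\frac{2\,\E(\|Z_t\|-u\sqrt t)_+}t .
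\end{equation}
We sum over $t\in\mathcal G$.
By~\eqref{eq:U}, the second term on the right contributes at most $V/32+O(D/\Lambda)$.
The third contributes at most a constant times
\[
\int_0^\mu\big(b(s)-b(\mu)\big)\di s=\int_0^\mu s\beta(s)\di s\leq(512A)^2B,
\]
because $\beta$ is nonincreasing.
By the sub-Gaussian tail bound, the fourth contributes at most $8M\sqrt H\,e^{-u^2/2}/u\leq1/(M\Delta)$, which is $O(D/\Lambda)$ by~\eqref{eq:D}.

For the left-hand side of~\eqref{eq:four}, the bounds \eqref{eq:g}, \eqref{eq:z} and~\eqref{eq:good} give
\[
\sum_{t\in\mathcal G}\frac{g_t(t)}t\geq\frac1{16}\Big(V-\int_0^{4\sqrt{2T_0}}\gamma-\int_{4\sqrt H}^\infty\gamma\Big)-O(D/\Lambda).
\]
The first integral is at most $8\sqrt{T_0\Lambda}\leq8T_0$.
Each $G_i$ has variance at most $1$, so the second is at most $Me^{-8H\Delta^2}/\Delta\leq1/(M\Delta)$.
Altogether, $V\lesssim\PR_H+B+D/\Lambda+T_0$.

\emph{Step 5: conclusion.}
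Combining this bound with~\eqref{eq:DB} and then with~\eqref{eq:B},
\[
V+\frac D\Lambda\lesssim\PR_H+B+T_0\lesssim K\PR_H+\frac VK+\frac D{T_0}+T_0 .
\]
Take $K$ and $T_0/\Lambda$ large enough, depending only on $C$.
The two middle terms are then absorbed by the left-hand side, so $\Gamma\lesssim\PR_H+\Lambda$.
The second inequality of the theorem is Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Proposition~\ref{prop:short}}

Give $m=\lfloor\sqrt M\rfloor$ experts independent Bernoulli$(1/2)$ losses, and give the others the constant loss $1/2+\delta$, where $\delta=1/\sqrt{T\Lambda}$.
Under Decreasing Hedge, the latter have total weight $a/(a+Y)$ in round $t+1\leq T$, where
\[
a=(M-m)e^{-\eta_tt\delta}\gtrsim M,\qquad Y=\sum_{i\leq m}e^{\eta_t(t/2-L_{i,t})},\qquad\E Y\leq me^{\eta_t^2t/8}\leq M .
\]
Jensen's inequality gives $\PRH_T\gtrsim T\delta$.

With the larger rates, this weight is at most $1/M$ as soon as $t/2-L_{i,t}\geq\frac13\sqrt{(t+1)\Lambda}$ for some $i\leq m$.
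As $t\to\infty$, the probability that this fails tends to $\P(\zeta<\frac23\sqrt\Lambda)^m$, where $\zeta$ is standard Gaussian.
This limit is at most $1/M$ for large $M$, since $\P(\zeta\geq\frac23\sqrt\Lambda)=M^{-2/9-o(1)}$.
So $\PR_T+\Lambda\leq4T\delta/M$ for large $T$.

Finally, fix $T$ and slightly decrease the parameter of the first expert.
The best expert becomes unique, and both pseudo-regrets depend continuously on this parameter. \qed

\subsection{Proof of Proposition~\ref{prop:bernstein}}

The pseudo-regret is nondecreasing, so it suffices to treat even horizons $2T$ with $T\geq T_*$.
Let $y=\eps\lfloor\log_2M\rfloor/\theta$, and use the losses $(0,\delta,\dots,\delta)$ with $\delta=y/(2T)$.
For $t\in I_T$ and $q_t\in\partial\Phi_t(0,-y,\dots,-y)$, convexity gives $1-v_{1,t+1}\geq1-q_{1,t}$, because $t\delta<y$.
By Lemma~\ref{lem:spread}, $\PR_{2T}\geq\eps T\delta\gtrsim\sqrt{T\Lambda}$. \qed

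\subsection{Proof of Theorem~\ref{thm:example}}

Let $\delta>0$ be small, and set
\[
k=\lceil\Lambda^3\rceil,\qquad\delta'=\delta\sqrt{\Lambda_2/\Lambda},\qquad T_1=\lceil2\Lambda_2/\delta^2\rceil .
\]
Expert $1$ has loss $1/2$, and experts $2,\dots,k$ have loss $1/2+\delta'$.
Expert $k+1$ has Bernoulli$(1/2+\delta)$ losses, and all others have loss $5/8$.
Then
\[
V\geq\int_0^\infty\E(G_{k+1}-s\delta)_+\di s=\frac{1/4-\delta^2}{4\delta},
\]
so Theorem~\ref{thm:main} gives $\PRH_\infty\gtrsim1/\delta$ for small $\delta$.

For $t<T_1$, the algorithm uses $\Phi_t(x)=\E\max(x+\sqrt{t+1}\,\zeta)$, where $\zeta$ is a standard Gaussian vector.
For $t\geq T_1$, it uses the potentials of Decreasing Hedge.

\emph{Robustness.}
With Gaussian perturbations of nondecreasing scales $a_t$, the regret is at most $\sqrt{2\Lambda}\,(a_T+\sum_{t\leq T}1/a_t)$ \citep[Section~4.1]{alst14}.
For $T\leq T_1$, this is at most $3\sqrt{2T\Lambda}$.
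For the second phase, let $F_t(L)=-\eta_t^{-1}\log(M^{-1}\sum_ie^{-\eta_tL_i})$.
This quantity is nondecreasing in $t$, and lies between $\min L$ and $\min L+\Lambda/\eta_t$.
Hoeffding's lemma gives $\ip{v_{t+1}}{\ell_{t+1}}\leq F_{t+1}(L_{t+1})-F_t(L_t)+\eta_t/8$ for $t\geq T_1$.
Summing, $R_T\leq R_{T_1}+\frac32\sqrt{T\Lambda}$ for $T>T_1$.
So the algorithm is $6$-robust.

\emph{First phase.}
For large $M$ and $t<T_1$, we have $t\delta'\leq\sqrt{t+1}$.
So expert $k+1$ can be the perturbed leader only if
\[
\zeta_{k+1}+Z_{k+1,t}/\sqrt{t+1}\geq\max_{i\leq k}\zeta_i-1 .
\]
The right-hand side is below $\sqrt{\log k}$ with probability at most $\exp(-k^{1/2-o(1)})\leq1/k$.
The left-hand side is sub-Gaussian with variance proxy $5/4$, so it reaches $\sqrt{\log k}$ with probability at most $k^{-2/5}$.
Hence $\E v_{k+1,t+1}\leq2/\Lambda$, and experts $2,\dots,k+1$ cost at most
\[
T_1(\delta'+2\delta/\Lambda)\lesssim\frac{\Lambda_2^{3/2}}{\delta\sqrt\Lambda}.
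\]

\emph{Second phase.}
Experts $2,\dots,k$ cost at most
\[
\delta'\sum_{t\geq1}\min\big(1,ke^{-\delta'\sqrt{\Lambda t}}\big)\lesssim\frac{\log^2k}{\Lambda\delta'}\lesssim\frac{\Lambda_2^{3/2}}{\delta\sqrt\Lambda}.
\]
Expert $k+1$ trails expert $1$ by at least $t\delta/2$, except with probability $e^{-t\delta^2/2}$.
It therefore costs at most $\delta\sum_{t\geq T_1}(e^{-t\delta^2/2}+e^{-\delta\sqrt{\Lambda t}/2})\lesssim1/(\delta\Lambda)$.

In both phases, each remaining expert has weight at most $e^{-t^2/(256(t+1))}+e^{-\sqrt{\Lambda t}/8}$.
Their total cost is thus bounded independently of $\delta$.
For small $\delta$, this cost and $\Lambda$ are negligible, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

We may assume that $\PR_\infty<\infty$.

\emph{Step 1: reduction to $V$.}
Let $T\geq T_*$, $t\in I_T$, $K\geq2$ and $q_t\in\partial\Phi_t(-4T\bD)$.
By Jensen's inequality and convexity, the right-hand side of~\eqref{eq:key} is at least $(\Phi_t(-t\bD)-\Phi_t(-2t\bD))/t\geq\ip{q_t}\bD$.
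Since $\Delta_M\leq1/8$, we may use~\eqref{eq:rho} with $\lambda=4T$.
With $\kappa=28800W$, this gives
\begin{equation}\label{eq:block}
\sum_{t\in I_T}\Big(2Kr_t+\frac{g_t(Kt)}t\Big)\geq\eps T\rho(\kappa\sqrt T).
\end{equation}
Take $K=2$ and sum over $T=T_0,2T_0,4T_0,\dots$.
By~\eqref{eq:U} and Lemma~\ref{lem:sum}, $D/\Lambda\lesssim\PR_\infty+V+D/T_0+T_0$.
Fix $T_0\geq T_*$ with $T_0/\Lambda$ a large enough constant, and put $S=\PR_\infty+T_0$.
Then
\[
\Gamma\lesssim S+V .
\]
By Theorem~\ref{thm:upper}, this settles the case of constant losses.
It remains to prove that $V\lesssim S\sqrt\Lambda\,\Lambda_2^{3/2}$.

For $\delta\in\{1,\frac12,\frac14,\dots\}$, let $Y_\delta=\max_{i\leq N(\delta)}G_i$ and $w_\delta=\E Y_\delta\leq\sqrt{2\log N(\delta)}$.
We discard the values of $\delta$ with $w_\delta=0$, which leaves finitely many.
Since $w_\delta\geq\E(G_i)_+$, each $G_i$ with $i\leq N(\delta)$ has variance at most $2\pi w_\delta^2$.
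Gaussian concentration then gives $\E e^{Y_\delta/w_\delta}\leq e^{1+\pi}$.
Therefore
\begin{equation}\label{eq:peel}
\gamma(s)\leq\sum_\delta\E(Y_\delta-s\delta/2)_+\lesssim\sum_\delta w_\delta\,e^{-s\delta/(2w_\delta)},
\qquad V\lesssim\sum_\delta\frac{w_\delta^2}\delta .
\end{equation}

\emph{Step 2: noise creates many leaders.}
We claim that, for a small universal $c_1\in(0,\frac14)$ and every $\delta$,
\begin{equation}\label{eq:peaks}
w_\delta^2\,\Delta_{j+1}\lesssim S\delta^2,\qquad\text{where }j=\lfloor e^{c_1w_\delta^2}\rfloor .
\end{equation}
The argument is an elementary analogue of the multiple peaks property of Gaussian fields \citep{dez15}.
Write $w=w_\delta$.
Since $j<N(\delta)$, we have $\Delta_{j+1}\leq\delta$, so~\eqref{eq:peaks} is clear unless $w^2/\delta$ exceeds a large multiple of $\Lambda$.
In that case the interval $[c_1w^2/(2\delta^2),c_1w^2/\delta^2]$ contains $\gtrsim w^2/\delta^2$ integers $t$, and all of them satisfy $w\sqrt t\geq32\Lambda$.
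It suffices to show that $r_t\gtrsim\Delta_{j+1}$ for each of them.

Let $E$ be the event that at least $j$ experts $i\leq N(\delta)$ satisfy $Z_{i,t}>\max_{i'\leq j}Z_{i',t}+t\delta$.
On $E$, these experts have strictly smaller cumulative loss than each of $1,\dots,j$.
If $q\in\partial\Phi_t(x)$ and $x_i>x_{i'}$, then $q_i\geq q_{i'}$, as one sees by exchanging the two coordinates in the subgradient inequality.
So on $E$ the first $j$ experts have total weight at most $1/2$, and $r_t\geq\P(E)\Delta_{j+1}/2$.

To bound $\P(E)$, restrict all vectors to the first $N(\delta)$ coordinates.
Lemma~\ref{lem:gauss} and $\max\leq F\leq\max+8\Lambda$ give $\E\|Z_t\|\leq5w\sqrt t$, and $\E\max Z_{nt}\geq w\sqrt{nt}/4$ for every $n\geq1$.
The Hoffmann-J{\o}rgensen inequality \citep[Theorem~6.20]{lt91} states that independent centered vectors $\xi_s$ with $\|\xi_s\|\leq2$ satisfy $(\E\|\sum_s\xi_s\|^4)^{1/4}\lesssim\E\|\sum_s\xi_s\|+2$.
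Hence $(\E\|Z_t\|^4)^{1/4}\leq c_2w\sqrt t$, with $c_2$ universal.

Write $Z_{nt}=Z^1+\dots+Z^n$, with independent copies $Z^l$ of $Z_t$ and corresponding events $E_l$.
Let $A_l$ consist of expert $1$ and the indices of the $j-1$ largest coordinates of $Z^l$.
A coordinate of $Z_{nt}$ whose index lies in no $A_l$ is at most
\[
\sum_l\Big(\max_{i\leq j}Z_i^l+t\delta+\|Z^l\|\bm1_{E_l}\Big),
\]
and any other coordinate is at most
\[
\max_l\|Z^l\|+\sum_l\max_{i\in A_l}(Z_{nt}-Z^l)_i .
\]
Both bounds are nonnegative, $|A_l|\leq j$, and $A_l$ is independent of $Z_{nt}-Z^l$.
Taking expectations, with H\"older's inequality and the sub-Gaussian maximal inequality,
\[
\frac{w\sqrt{nt}}4\leq n\Big(\sqrt{2t\log j}+t\delta+c_2w\sqrt t\,\P(E)^{3/4}\Big)+c_2n^{1/4}w\sqrt t+n\sqrt{2nt\log j}.
\]
Both $\log j$ and $t\delta^2$ are at most $c_1w^2$, so
\[
\frac{\sqrt n}4\leq c_2n^{1/4}+4n^{3/2}\sqrt{c_1}+c_2n\,\P(E)^{3/4}.
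\]
Choosing $n$ large and then $c_1$ small gives $\P(E)\gtrsim1$, which proves~\eqref{eq:peaks}.

\emph{Step 3: there are few near-optimal experts.}
Let $m=\max_{k\geq2}(\log k)/\Delta_k$. We claim that
\begin{equation}\label{eq:few}
m\lesssim S\Lambda\Lambda_2 .
\end{equation}
Put $\sigma=\sqrt{S/\Delta}$.
We have $w_\delta\lesssim\sigma\delta$ by~\eqref{eq:peaks}, and also $w_\delta\leq\sqrt{2\Lambda}$.
Using each bound on half of the exponent in~\eqref{eq:peel}, we find a constant $c>0$ such that
\[
\gamma(s)\lesssim\sigma e^{-cs/\sigma}\sum_\delta\delta e^{-cs\delta/\sqrt\Lambda}\lesssim\frac{\sigma\sqrt\Lambda}s\,e^{-cs/\sigma}.
\]
Take $K\geq2$ to be a large enough multiple of $\Lambda_2$.
Then~\eqref{eq:g} gives $g_t(Kt)\lesssim\sigma/\sqrt\Lambda+\Lambda$ for all $t\geq\sigma^2$.

Choosing $j=1$ in the definition of $\rho$ shows that $\rho(m/2)\geq\Delta$.
Let $T=\lfloor m^2/(2\kappa)^2\rfloor$.
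If $T\geq\sigma^2$, then $T\geq T_*$, and~\eqref{eq:block} gives $T\Delta\lesssim\Lambda_2S+\sigma/\sqrt\Lambda$.
If $T<\sigma^2$, then $T\Delta\leq S$ and the same bound holds.
Since $m\Delta\geq\log2$,
\[
\frac m\Lambda\lesssim\frac{m^2\Delta}\Lambda\lesssim(T+1)\Delta\lesssim\Lambda_2S+\sqrt{\frac S{\Lambda\Delta}}\lesssim\Lambda_2S+\sqrt{\frac{Sm}\Lambda},
\]
and~\eqref{eq:few} follows.

\emph{Step 4: conclusion.}
In~\eqref{eq:peaks}, we have $\Delta_{j+1}\geq\log(j+1)/m\gtrsim\max(1,w_\delta^2)/m$.
Together with~\eqref{eq:few}, this gives
\[
\frac{w_\delta^2}\delta\lesssim S\sqrt{\Lambda\Lambda_2}\,\min(1,w_\delta).
\]
Group the values of $\delta$ according to the integer $i$ such that $2^i\leq w_\delta<2^{i+1}$.
Within a group, the sum of $w_\delta^2/\delta$ is at most $8$ times the term with the smallest $\delta$.
By~\eqref{eq:peel},
\[
V\lesssim S\sqrt{\Lambda\Lambda_2}\sum_{i\,:\,2^i\leq\sqrt{2\Lambda}}\min(1,2^i)\lesssim S\sqrt\Lambda\,\Lambda_2^{3/2}.
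\]
Since $S\lesssim\PR_\infty+\Lambda$, the proof is complete. \qed

\end{document}
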